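# The Deterministic Query Complexity of Correlated Equilibria in Lipschitz Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hart and Nisan showed that deterministic algorithms need exponentially many payoff queries to find approximate correlated equilibria of $n$-player games, although randomized algorithms need few. For $\lambda$-Lipschitz games, rescaling their result gives a lower bound only when the error $\epsilon$ is smaller than $\lambda$. We determine what happens for larger errors. If there are $m\ge2$ actions, $\lambda\le\epsilon\le 1/5$, and $n\lambda/\epsilon$ exceeds an absolute constant, then the deterministic query complexity is $m^{\Theta(n\lambda/\epsilon)}$. As $m$, $\epsilon/\lambda$ and $n\lambda/\epsilon$ all grow, it is $m^{(1+o(1))n\lambda/\epsilon}$. For fixed $m$ and $\epsilon\le1/5$, polynomially many deterministic queries therefore suffice exactly when $\lambda=O(\log n/n)$, and a constant number suffice when $\lambda=O(1/n)$. With known player-specific Lipschitz values, the exponent becomes $\Theta(\sum_i\min\{1,\lambda_i/\epsilon\})$ once this sum is large, up to a $\mathrm{poly}(1/\epsilon)$ factor in the number of queries. For unrestricted games and fixed $\epsilon\in(0,1)$, the complexity is $m^{(1-\epsilon+o(1))n}$ as $m$ and $n$ grow.

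## 1 Introduction

In a $\lambda$-Lipschitz game, no player can change another player's payoff by more than $\lambda$. These games, studied by Azrieli and Shmaya [1], model large populations in which each individual matters little. Their payoff tables are still exponentially large, so it is natural to measure an algorithm by the number of action profiles it inspects.

Correlated equilibrium is a tractable solution concept in this model, because regret-minimizing players reach an approximate one quickly. They do so by sampling their actions at random. Hart and Nisan [12] proved that in unrestricted games this cannot be avoided: deterministic algorithms need $2^{\Omega(n)}$ queries.

At first sight the Lipschitz property should not help. Even for $\lambda=1/n$, subexponentially many deterministic queries cannot estimate a payoff at the uniform mixed profile to small constant accuracy, since almost every profile is far from all of the queries. On the other hand, the hard games of [12] use the full influence of every player, and scaling them down proves nothing once $\epsilon\geq\lambda$. This leaves the following question.

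> *How small must the players' influence be before correlated equilibria can be found efficiently without randomness?*

We answer it with matching upper and lower bounds. For this problem, an $n$-player $\lambda$-Lipschitz game behaves like an unrestricted game with about $n\lambda/\epsilon$ players.

### 1.1 Prior Work

For unrestricted binary-action games and constant $\epsilon$, Goldberg and Roth [10] showed that $O(\log n)$ randomized queries suffice to find an $\epsilon$-approximate correlated equilibrium. Babichenko and Barman [2] proved that finding an exact one deterministically takes $2^n/(n^2+1)$ queries. Hart and Nisan [12] extended deterministic hardness to constant $\epsilon$, with a proof that gives a bound of order $2^{n/8}$. Deterministic polynomial-time algorithms exist when expected payoffs of mixed profiles are available [14, 16].

The closest work is that of Goldberg and Katzman [7]. They gave a randomized lower bound, exponential in $n\lambda/\epsilon$, for approximate *pure Nash* equilibria of Lipschitz games, and introduced Multi-Lipschitz games. They also took up our problem. Their 2021 preprint states a deterministic lower bound of $2^{\Omega(n)}$ for correlated equilibria when $\epsilon<\lambda(m-1)/m$.

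That argument has a gap. Its Lemma 3 asserts that, in disjoint copies of Matching Pennies, an approximate correlated equilibrium gives every profile exponentially small probability. However, all the copies can follow one uniformly random outcome, which is an exact correlated equilibrium on $m^2$ profiles. The abstract of the journal version states the bound for Nash equilibria. Our Theorem 3, with payoffs multiplied by $\lambda$, proves the original statement.

Other work on Lipschitz games concerns Nash equilibria. It includes a randomized algorithm with error near $1/8$ for binary-action $1/n$-Lipschitz games [9], and PPAD-completeness for concisely represented games [8]. We know of no earlier deterministic algorithm that finds arbitrarily accurate correlated equilibria of $1/n$-Lipschitz games with subexponentially many queries. Nor do we know of an earlier exponential lower bound for correlated equilibria with $\epsilon\geq\lambda$.

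### 1.2 Our Contributions

Theorem 1 determines the exponent of the deterministic query complexity up to a constant factor, for $\epsilon\le1/5$ and sufficiently large $n\min\{1,\lambda/\epsilon\}$. When $m$, $\epsilon/\lambda$ and $n\lambda/\epsilon$ are all large, it also identifies the leading constant. Theorems 2 and 3 treat Multi-Lipschitz and unrestricted games. All of our lower bounds hold for *coarse* correlated equilibria and place no restriction on the support of the output.

The algorithm never estimates the payoffs of independent mixed strategies. It only needs each player's action to be nearly independent of *most* other actions. So it lets blocks of about $\epsilon/\lambda$ players share a seed, and enumerates the seeds. The surrounding procedure is the familiar combination of regret minimization and stationary distributions [4, 11, 13].

The lower bound has two steps. First, an entropy and transportation argument shows that every small set of profiles has a Lipschitz game in which it supports no equilibrium. This step uses the random-order device of the Caro–Wei bound and of [17]. Second, we combine these games as the queries arrive, with asymptotically no loss. The dyadic rounding used here is inspired by private interior-point algorithms [3, 5], and the gluing by partitions of unity in Lipschitz extension [15].

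Section 2 sets out the model and three short reductions. Section 3 derives the theorems from two propositions, which are proved in full in the appendices.

## 2 Preliminaries

We use the following notation.

- The players are $[n]$, the actions are $[m]$ with $m\ge2$, and $A=[m]^n$ is the set of profiles.
- Profiles are written in boldface, and $d$ is Hamming distance. The restriction of $\mathbf a$ to a set $J$ of players is $\mathbf a_J$.
- $\theta=1-1/m$ and $x_+=\max\{x,0\}$.

### 2.1 The Game Model

A game consists of payoff functions $u_i:A\to[0,1]$.

**Definition 1 (Lipschitz Games).** A game is *Multi-Lipschitz with values* $\lambda_1,\dots,\lambda_n\in[0,1]$ if, for all $l\ne i$, a change of action by player $l$ changes $u_i$ by at most $\lambda_l$. It is *$\lambda$-Lipschitz* if all the values equal $\lambda$. The *influence* of a set of players is the sum of their values.

Unrestricted games are the case $\lambda=1$.

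**Definition 2 (Equilibria).** For a distribution $\mathbf X$ on $A$ and a map $\phi:[m]\to[m]$, let
$$\mathrm{reg}_i^{\phi}(\mathbf X)=\mathbb E_{\mathbf a\sim\mathbf X}\big[u_i(\phi(a_i),\mathbf a_{-i})-u_i(\mathbf a)\big].$$
If this is at most $\epsilon$ for all $i$ and $\phi$, then $\mathbf X$ is an *$\epsilon$-approximate correlated equilibrium* ($\epsilon$-ACE). If it is at most $\epsilon$ for all $i$ and all constant $\phi$, then $\mathbf X$ is an *$\epsilon$-coarse correlated equilibrium* ($\epsilon$-CCE).

For a stochastic matrix $\Phi$ we define $\mathrm{reg}_i^\Phi$ in the same way, drawing the deviation from row $a_i$ of $\Phi$. Regret is linear in $\Phi$ and in $\mathbf X$.

### 2.2 The Query Model

A query to a profile $\mathbf a$ returns $u_1(\mathbf a),\dots,u_n(\mathbf a)$. Algorithms know $n,m,\epsilon$ and the Lipschitz values. Let $Q(n,m,\lambda,\epsilon)$ be the least worst-case number of queries with which a deterministic algorithm finds an $\epsilon$-ACE of every $\lambda$-Lipschitz game.

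Our upper bounds use the exponential weights rule [6, Theorem 2.2]. This rule deterministically maintains a distribution over $E$ experts. For any $T$ reward vectors in $[-W,W]^E$, its average reward is at least that of the best expert minus $W\sqrt{2\ln E/T}$.

**Lemma 1.** *Suppose that, given any stochastic matrices $\Phi_1,\dots,\Phi_n$, we can use $q$ deterministic queries to produce*

- *a distribution $\mathbf X$ with $\mathrm{reg}_i^{\Phi_i}(\mathbf X)\le\rho$ for all $i$, and*
- *estimates in $[-W,W]$ of all the numbers $\mathrm{reg}_i^\phi(\mathbf X)$, each accurate to within $\zeta$.*

*Then $Tq$ deterministic queries suffice to find a $\big(\rho+2\zeta+W\sqrt{2m\ln m/T}\big)$-ACE.*

*Proof.* Each player runs exponential weights for $T$ rounds over the $m^m$ maps $\phi$, with the estimates as rewards. In each round, $\Phi_i$ is her current mixture of maps, so her reward is at most $\rho+\zeta$. Hence each fixed map has average reward at most $\rho+\zeta+W\sqrt{2m\ln m/T}$, and its true average regret is larger by at most $\zeta$. Output the average of the $T$ distributions. ∎

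For lower bounds, we let an adversary answer the queries first and choose the profitable deviation $j$ afterwards.

**Definition 3 (Adversaries).** An *adversary with budget $q$* assigns to each sequence $\mathbf x^1,\dots,\mathbf x^q$ of profiles, with repetitions allowed, functions $u_i^j:A\to\mathbb R$ for $i\in[n]$ and $j\in[m]$. It must be *causal*: $u_i^j(\mathbf x^t)$ depends only on $i$ and $\mathbf x^1,\dots,\mathbf x^t$, and in particular not on $j$. Put
$$g_i(\mathbf y)=\frac1m\sum_{j=1}^m\big(u_i^j(j,\mathbf y_{-i})-u_i^j(\mathbf y)\big).$$
The adversary has *gain $g$*, with respect to a probability vector $w$ on the players, if $\sum_iw_ig_i(\mathbf y)\ge g$ for every sequence and every $\mathbf y\in A$.

**Lemma 2.** *Fix Lipschitz values. Suppose an adversary has budget $q$ and gain $g>\epsilon$, and every $u_i^j$ is a valid payoff function for player $i$ with these values. Then no deterministic algorithm finds an $\epsilon$-CCE of every such game with $q$ queries.*

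*Proof.* Pad the algorithm so that it makes exactly $q$ queries. Causality lets us answer them one at a time. Let $\mathbf X$ be the output. Averaging the gain inequality over $\mathbf y\sim\mathbf X$ gives $i$ and $j$ with $\mathbb E[u_i^j(j,\mathbf y_{-i})-u_i^j(\mathbf y)]\ge g$. The game $(u_1^j,\dots,u_n^j)$ agrees with every answer, and $\mathbf X$ is not an $\epsilon$-CCE of it. ∎

### 2.3 The Random Matching Game

Call $f:A\to[0,R]$ *$R$-regular for player $i$* if $|f(\mathbf y)-f(\mathbf z)|\le d(\mathbf y,\mathbf z)$ whenever $y_i=z_i$. An adversary is *$R$-regular* if each $u_i^j$ is $R$-regular for $i$ and its gain is measured with uniform weights.

The next reduction adapts the population games of [1, 7]. The difference is that every possible team of players gets its own game.

**Lemma 3.** *Suppose there is an $R$-regular adversary for $N$ players with budget $q$ and gain $g$. Let $P_1,\dots,P_N\subseteq[n]$ be disjoint, let $\mu_s$ be a distribution with support $P_s$, and let $\kappa>0$. Then there is an adversary for $n$ players with budget $q$ and gain $\kappa g$, with respect to weights of at most $1/N$. Its functions take values in $[0,\kappa R]$. Each $l\in P_s$ has Lipschitz value $\kappa\mu_s(l)$, and all other players have value $0$.*

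*Proof.* Draw a team $V=(v_1,\dots,v_N)$ with independent $v_s\sim\mu_s$. For each team, apply the given adversary to $\mathbf x^1_V,\dots,\mathbf x^q_V$, obtaining functions $u_s^{j,V}$. For $i\in P_s$ set
$$u_i^j(\mathbf y)=\kappa\,\mathbb E\big[u_s^{j,V}(\mathbf y_V)\mid v_s=i\big],\qquad w_i=\mu_s(i)/N.$$
The remaining players get payoff and weight $0$.

Causality and the range are inherited. The other members of $P_s$ do not affect $u_i^j$. A player $l\in P_{s'}$ with $s'\ne s$ is on the team with probability $\mu_{s'}(l)$, which gives the Lipschitz values. Finally, $\sum_iw_ig_i(\mathbf y)$ is $\kappa$ times the expectation over $V$ of the team's average gain at $\mathbf y_V$. This is at least $\kappa g$. ∎

## 3 Results

We prove three results.

- Section 3.1 determines the exponent for Lipschitz games.
- Section 3.2 treats player-specific Lipschitz values and bounds the number of random bits needed.
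- Section 3.3 treats unrestricted games.

They rest on the following algorithm and adversary.

**Proposition 1 (Appendix A).** *Let $0<\alpha\le1/40$, $K=\sum_i\min\{1,\lambda_i/\epsilon\}$ and $\Delta=\min\{1,4\sum_i\lambda_i\}$. Suppose the players are divided into $h$ "heavy" players and $k$ blocks. Suppose each block has influence at most $2\epsilon$, and at most $(1-20\alpha)\epsilon$ after any one member is removed. Then an $\epsilon$-ACE can be found deterministically with*
$$m^h(8m/\alpha)^k\cdot\mathrm{poly}(m,K,\Delta/\epsilon,1/\alpha)$$
*queries.*

**Proposition 2 (Appendices B and C).** *For every integer $R\ge1$ and every $\delta>0$ there is $n_0$ with the following property. For all $n\ge n_0$, all $m\ge2$ and all real $k\ge0$, there is an $R$-regular adversary for $n$ players with budget $\lfloor m^k\rfloor$ and gain*
$$\theta\left(R-\frac kn\cdot\frac{(R+1)^2}{4}\right)-\delta.$$

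To see why these fit together, take $R=2r-1$ and $k=n/r$. For large $m$ the gain is then close to $r-1$. This is the influence of a player's blockmates when $n$ players of unit influence are divided into $k$ equal blocks.

### 3.1 Correlated Equilibria of Lipschitz Games

**Theorem 1 (Main Result).** *Let $m\ge2$, $\lambda\in(0,1]$ and $\epsilon\in(0,1/5]$. Write $K=n\min\{1,\lambda/\epsilon\}$ and $Q=Q(n,m,\lambda,\epsilon)$.*

*(a) We have $Q\le m^{O(K+1)}$. There is an absolute constant $K_0$ such that $Q\ge m^{K/13}$ whenever $K\ge K_0$.*

*(b) For every $\delta\in(0,1/2)$ there is $C$ such that, if $n\lambda/\epsilon\ge C$ and $\epsilon/\lambda\ge C$, then*
$$Q\ge m^{(1-1/m-\delta)\,n\lambda/\epsilon}.$$
*If also $m\ge C$, then*
$$Q\le m^{(1+\delta)\,n\lambda/\epsilon}.$$

*The lower bounds also hold for $\epsilon$-CCEs.*

*Proof.* **Upper bounds.** If $\lambda>\epsilon$, then $K=n$ and we query all $m^n$ profiles. Otherwise, apply Proposition 1 with no heavy players and blocks of $\lfloor(1-20\alpha)\epsilon/\lambda\rfloor+1$ players, the last block possibly smaller. There are at most $K/(1-20\alpha)+1$ blocks, and $\Delta/\epsilon\le4K$. Hence
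$$Q\le(8m/\alpha)^{K/(1-20\alpha)+1}\cdot\mathrm{poly}(m,K,1/\alpha).$$
Taking $\alpha=1/40$ gives (a). For (b), fix $\alpha$ with $1/(1-20\alpha)\le1+\delta/2$. The factors other than $m^{K/(1-20\alpha)}$ have product at most $m^{\delta K/2}$ once $m$ and $K$ are large.

**Lower bounds.** The bound in (a) is a special case of Theorem 2, which is proved independently below. For (b), let $r=\lceil8/\delta\rceil\ge16$ and set
$$R=2r-1,\qquad L_0=\frac{\epsilon}{\lambda\theta(r-2)},\qquad L=\lfloor L_0\rfloor+1,\qquad N=\lfloor n/L\rfloor.$$
Since $L_0\ge C/r$, we have $L\le(1+r/C)L_0$. Therefore, for large $C$,
$$\frac Nr\ge\frac{\theta K(1-2/r)}{1+r/C}-1\ge(\theta-\delta)K.$$
In particular, $N$ is large when $C$ is. Proposition 2 then gives an $R$-regular adversary for $N$ players with budget $\lfloor m^{N/r}\rfloor$ and gain $\theta(r-1)-\frac12\ge\theta(r-2)$.

Apply Lemma 3 with $N$ groups of size $L$, uniform distributions, and $\kappa=\lambda L$. The resulting functions are $\lambda$-Lipschitz, and the gain is at least $\lambda L\theta(r-2)>\epsilon$. For large $C$ the payoffs are at most
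$$\lambda L(2r-1)\le\frac\epsilon\theta\cdot\frac{2r-1}{r-2}+2r\lambda\le\frac9{10}+\frac{2r}{C}\le1.$$
Lemma 2 shows that more than $\lfloor m^{N/r}\rfloor$ queries are needed. ∎

Part (a) answers the question in the introduction.

**Corollary 1.** *Fix $m\ge2$ and $\epsilon\in(0,1/5]$, and let $\lambda=\lambda(n)$. Then $Q(n,m,\lambda,\epsilon)$ is polynomially bounded in $n$ if and only if $\lambda=O(\log n/n)$. It is bounded by a constant if and only if $\lambda=O(1/n)$.*

*Remark 1.* For $\lambda\le\epsilon$, the algorithm needs no communication between the players. In Appendix A, a player's action in each query depends only on the parameters, her index, the number of the query, and her own earlier payoffs.

### 3.2 Multi-Lipschitz Games

Goldberg and Katzman [7] relate the complexity of Nash equilibria of Multi-Lipschitz games to $\sum_i\lambda_i$. For our problem, each term of this sum must be capped at $\epsilon$.

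**Theorem 2.** *Let $m\ge2$ and $\epsilon\in(0,1/5]$, and suppose $K=\sum_i\min\{1,\lambda_i/\epsilon\}$ is at least an absolute constant $K_0$. The deterministic query complexity of finding $\epsilon$-ACEs of games with known Lipschitz values $\lambda_1,\dots,\lambda_n$ lies between*
$$m^{K/13}\qquad\text{and}\qquad m^{O(K)}\,\mathrm{poly}(1/\epsilon).$$
*The lower bound also holds for $\epsilon$-CCEs.*

*Proof.* For the upper bound, call $i$ heavy if $\lambda_i>\epsilon/4$. Greedily pack the other players into blocks with influence in $(\epsilon/4,\epsilon/2]$, allowing the last block to have less. Then $h+k\le4K+1$, and Proposition 1 applies with $\alpha=1/40$.

For the lower bound, give player $i$ the mass $\omega_i=\min\{1,\lambda_i/\epsilon\}$. Greedily form $N=\lfloor K/6\rfloor$ disjoint groups of players of positive mass, each with total mass in $[5,6)$. For large $K_0$, Proposition 2 gives a $1$-regular adversary for $N$ players with budget $\lfloor m^{N/2}\rfloor\ge m^{K/13}$ and gain $\theta/2-0.01\ge0.24$.

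Apply Lemma 3 with $\mu_s$ proportional to mass and $\kappa=5\epsilon\le1$. Each grouped player $i$ has Lipschitz value at most $5\epsilon\cdot\omega_i/5\le\lambda_i$, and the gain is at least $1.2\epsilon$. Lemma 2 completes the proof. ∎

The same adversary shows that a short random seed does not help.

**Corollary 2.** *Under the hypotheses of Theorem 2, suppose an algorithm uses $b$ random bits and $q$ queries, where $2^bq\le m^{K/13}$. Then on some game it finds an $\epsilon$-CCE with probability at most $e^{-\Omega(K)}$.*

*Proof.* Run the algorithm on each of its $2^b$ seeds in turn against that adversary. Then choose independent uniform actions $j_1,\dots,j_n$. The game $(u_i^{j_i})_{i\in[n]}$ agrees with all the answers.

Fix one output, and let $Z_i\in[-5\epsilon,5\epsilon]$ be player $i$'s regret for deviating to $j_i$. These variables are independent, $\sum_iw_i\mathbb EZ_i\ge1.2\epsilon$, and $\sum_iw_i^2\le1/N$. By Hoeffding's inequality, $\Pr[\sum_iw_iZ_i\le\epsilon]\le e^{-N/1250}$. Averaging over the seeds gives a game on which at most this fraction of them succeed. ∎

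### 3.3 Unrestricted Games

Finally, we sharpen the lower bound of [12] and match it for large $m$.

**Theorem 3.** *For every $\delta>0$ there is $n_0$ such that, for all $n\ge n_0$, $m\ge2$ and $0<\epsilon<1-1/m$,*
$$m^{\left(1-\frac{m}{m-1}\epsilon-\delta\right)n}\le Q(n,m,1,\epsilon)\le m^{(1-\epsilon+\delta)n}.$$
*The lower bound also holds for $\epsilon$-CCEs.*

For binary actions the lower bound is $2^{(1-2\epsilon-o(1))n}$.

*Proof.* Let $k=(1-\epsilon/\theta-\delta)n$. If $k\le0$, the lower bound only says that some query is needed. This holds because any fixed output gives one of player 1's actions probability at most $1/m$, and that action might pay $1$ while the others pay $0$. If $k>0$, use Proposition 2 with $R=1$ and error $\delta/4$. The gain is $\epsilon+\theta\delta-\delta/4>\epsilon$, so Lemma 2 applies.

For the upper bound, let $k=\lceil(1-\epsilon)n\rceil+1$. If $k\ge n$, query the whole game. Otherwise, given $\Phi_1,\dots,\Phi_n$, choose uniformly one of the $n$ cyclic intervals of $k$ players. Each member $i$ independently plays a stationary distribution of $\Phi_i$, and everyone else plays action $1$.

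Conditional on an interval containing $i$, her regret for $\Phi_i$ is zero. Her overall regret for $\Phi_i$ is therefore at most $1-k/n\le\epsilon-1/n$. All regrets can be computed exactly with $n^2m^{k+1}$ queries. Lemma 1 with $T=\lceil2n^2m\ln m\rceil$ gives an $\epsilon$-ACE using $O(n^4m^{(1-\epsilon)n+5})$ queries. ∎

## 4 Further Directions

For fixed $m$, the leading constants in Theorems 1 and 3 remain open. Our algorithm pays a constant factor per block to represent non-uniform mixed strategies, and we do not know whether an adversary can force this cost. It would also be interesting to treat a separate Lipschitz value for each ordered pair of players, a model that contains both Multi-Lipschitz and graphical games.

## A Proof of Proposition 1: A Small Sample Space

**Reducing the payoff range.** Let $\Lambda=\sum_i\lambda_i$. Query the $m$ constant profiles and write $c_i(j)=u_i(j,\dots,j)$. Every payoff $u_i(j,\mathbf a_{-i})$ is within $\Lambda$ of $c_i(j)$.

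Delete each action $j$ of player $i$ with $c_i(j)<\max c_i-2\Lambda$. A deleted action is dominated by a maximizer of $c_i$, so an $\epsilon$-ACE of the remaining game is an $\epsilon$-ACE of the original. Each player's remaining payoffs lie in an interval of length $\Delta$. If $\Delta\le\epsilon$, any remaining profile will do, so assume $\Delta>\epsilon$. We verify the hypotheses of Lemma 1 in the remaining game. That lemma is unaffected if some players have fewer than $m$ actions.

**The distribution.** Given $\Phi_1,\dots,\Phi_n$, let $p_i$ be a stationary distribution of $\Phi_i$. Each heavy player draws from $p_i$ independently of everything else, so her regret for $\Phi_i$ is zero.

The other players share random digits, and less significant digits are shared more widely. Let $B=\lceil m/\alpha\rceil$, and let $s$ be the least integer with $4^s\ge\Delta/\epsilon$. For each level $\ell=0,\dots,s$, divide the list of blocks into consecutive *clusters* of $2^\ell$ blocks, the last possibly smaller. These partitions are nested. Each cluster independently draws a uniform digit, in base $B$ at level $0$ and in base $4$ at the higher levels.

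Player $i$ reads the digits of her $s+1$ clusters, with level $0$ most significant. This gives a uniform integer in $\{0,\dots,B4^s-1\}$. She divides this range into consecutive intervals, one for each action $j$, with lengths within $1$ of $p_i(j)B4^s$. She plays the action whose interval contains her integer. Her marginal distribution $\tilde p_i$ satisfies $\|\tilde p_i-p_i\|_1\le\alpha4^{-s}$.

Call the resulting distribution $\mathbf X$. Since $\sum_{\ell=1}^s\lceil k/2^\ell\rceil\le k+s$, its sample space has size at most
$$m^hB^k4^{k+s}\le m^h(8m/\alpha)^k\cdot4\Delta/\epsilon.$$

**Claim.** *Every player $i$ in a block has $\mathrm{reg}_i^{\Phi_i}(\mathbf X)\le(1-3\alpha)\epsilon$.*

*Proof.* Draw $\mathbf a\sim\mathbf X$, and draw $j$ from row $a_i$ of $\Phi_i$. Let $\ell^*$ be the least level such that $i$'s digits at levels $0,\dots,\ell^*$ determine $a_i$. There are $B4^\ell$ equally likely prefixes through level $\ell$, and each boundary between intervals splits at most one of them. Thus $\Pr[\ell^*>\ell]\le\alpha4^{-\ell}$.

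Resample $i$'s digits at levels $0,\dots,\ell^*$, and let $\mathbf a'$ be the new profile. The value of $\ell^*$ is determined by the discarded digits. So, conditional on those digits and on $j$, the new collection of digits is still independent and uniform. Hence $\mathbf a'$ is independent of $(a_i,j)$.

The profiles $\mathbf a$ and $\mathbf a'$ differ only within $i$'s cluster at level $\ell^*$. The players outside her block who change action therefore have expected influence at most
$$\sum_{\ell\ge1}\alpha4^{1-\ell}\cdot2^\ell\cdot2\epsilon=8\alpha\epsilon.$$

Let $v(j,\mathbf a)$ be the minimum of $u_i(j,\cdot)$ over the actions of $i$'s blockmates, with all other players acting as in $\mathbf a$. Then
$$v(j,\mathbf a)\le u_i(j,\mathbf a_{-i})\le v(j,\mathbf a)+(1-20\alpha)\epsilon.$$
The function $v(j,\cdot)$ depends only on the players outside the block, and it has the same Lipschitz values. Consequently
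$$\mathrm{reg}_i^{\Phi_i}(\mathbf X)\le(1-20\alpha)\epsilon+16\alpha\epsilon+\mathbb E\big[v(j,\mathbf a')-v(a_i,\mathbf a')\big].$$

By independence, the last term is the inner product of $\tilde p_i\Phi_i-\tilde p_i$ with a vector whose entries lie in an interval of length $\Delta$. The vector $\tilde p_i\Phi_i-\tilde p_i$ sums to zero, and by stationarity of $p_i$ its $\ell_1$-norm is at most $2\alpha4^{-s}$. The last term is thus at most $\Delta\alpha4^{-s}\le\alpha\epsilon$. ∎

**Estimating regrets.** We form *test groups* as follows. Each player with $\lambda_i>\alpha\epsilon/2$ is a group by herself. The others are greedily packed into groups with influence in $(\alpha\epsilon/2,\alpha\epsilon]$, the last possibly having less. There are at most $2K/\alpha+1$ groups.

For each point of the sample space, query its profile $\mathbf a$. Then, for each test group and each action $j$, query the original game at the profile obtained from $\mathbf a$ by switching the whole group to $j$. This gives every $u_i(j,\mathbf a_{-i})$ to within $\alpha\epsilon$. We obtain estimates of all regrets that are accurate to within $\alpha\epsilon$ and lie in $[-2\Delta,2\Delta]$.

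Apply Lemma 1 with $\rho=(1-3\alpha)\epsilon$, $\zeta=\alpha\epsilon$, $W=2\Delta$ and $T=\lceil8(\Delta/(\alpha\epsilon))^2m\ln m\rceil$. The result is an $\epsilon$-ACE, found with at most
$$m+T\cdot m^h(8m/\alpha)^k\cdot\frac{4\Delta}{\epsilon}\cdot\big(1+m(2K/\alpha+1)\big)$$
queries. ∎

## B Hard Games for a Known Set of Profiles

Fix $R\ge1$ and write
$$\Gamma(k)=R-\frac kn\cdot\frac{(R+1)^2}4.$$
Order the players uniformly at random, and let $J_i$ be the set of players preceding $i$. If $y_i=z_i$ and $d(\mathbf y,\mathbf z)=\ell$, then
$$\Pr[\mathbf y_{J_i}=\mathbf z_{J_i}]=\frac1{\ell+1}\ge\frac{4(R-\ell)_+}{(R+1)^2}.\tag{1}$$
The equality holds because $i$ must precede all $\ell$ players on which the profiles differ. The inequality follows from $(\ell+1)(R-\ell)\le(R+1)^2/4$.

**Lemma 4.** *Let $S\subseteq A$ be nonempty, with $|S|\le m^k$. There are functions $f_1,\dots,f_n$, with $f_i$ being $R$-regular for $i$, such that for every $\mathbf y\in S$,*
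$$\frac1{nm}\sum_{i,j}\big(f_i(j,\mathbf y_{-i})-f_i(\mathbf y)\big)\ge\theta\,\Gamma(k).$$

*Proof.* The admissible tuples $(f_i)$ form a polytope. By the minimax theorem, it suffices to achieve the inequality in expectation for an arbitrary random profile $Y$ supported on $S$. Let $Y^i$ be obtained from $Y$ by replacing $Y_i$ with a uniformly random *different* action. The expectation of the left side is then
$$\frac\theta n\sum_i\mathbb E[f_i(Y^i)-f_i(Y)].$$

Define a metric on $A$ by setting $c_i(\mathbf y,\mathbf z)=R$ if $y_i\ne z_i$, and $c_i(\mathbf y,\mathbf z)=\min\{R,d(\mathbf y,\mathbf z)\}$ otherwise. Kantorovich–Rubinstein duality [18] states that, for two distributions on a finite metric space, the largest difference in expectation of a $1$-Lipschitz function equals the least expected distance under a coupling. So there are a function $f_i$, $1$-Lipschitz for $c_i$, and a coupling $(Z,Z')$ of the laws of $Y$ and $Y^i$, such that
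$$W_i:=\mathbb E[f_i(Y^i)-f_i(Y)]=\mathbb E\,c_i(Z,Z').$$
After subtracting its minimum, $f_i$ is $R$-regular for $i$. It remains to show that $\frac1n\sum_iW_i\ge\Gamma(k)$.

Let $H$ denote entropy in base $m$. For every distribution $p$ on $[m]$,
$$1-H(p)=\sum_jp_j\log_m(mp_j)\le\sum_j\frac{(mp_j-1)_+}{m-1}.$$
This holds term by term. The function $x\log_m(mx)$ is nonpositive on $[0,1/m]$, and on $[1/m,1]$ it is convex with endpoint values $0$ and $1$.

The right side is the total variation distance between $p$ and the distribution $\big((1-p_j)/(m-1)\big)_j$. Fix $J\subseteq[n]\setminus\{i\}$. If $p$ is the conditional law of $Y_i$ given $Y_J$, then the latter distribution is the conditional law of $Y^i_i$. Averaging over $Y_J$ gives
$$H(Y_i\mid Y_J)\ge1-d_{\mathrm{TV}}\big((Y_i,Y_J),(Y^i_i,Y_J)\big)\ge\Pr[Z_i=Z'_i,\ Z_J=Z'_J].$$

Now take $J=J_i$ and average over the order. By (1), the right side becomes at least $4(R-W_i)/(R+1)^2$. The chain rule holds for every order, so
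$$k\ge H(Y)\ge\frac4{(R+1)^2}\sum_i(R-W_i).$$
This rearranges to the required inequality. ∎

For very large $m$ we need a variant that uses penalties, only a few of which are nonzero.

**Lemma 5.** *Let $S\subseteq A$ be nonempty, with $|S|\le m^k$, and let $\gamma\in(0,1)$. There are functions $b_1,\dots,b_n$, with $b_i$ being $R$-regular for $i$, such that:*

*(i) $\frac1n\sum_ib_i(\mathbf y)\ge\Gamma(k/(1-\gamma))$ for every $\mathbf y\in S$;*

*(ii) for every $i$ and every $\mathbf y\in A$, at most $2^nm^{1-\gamma}$ actions $j$ have $b_i(j,\mathbf y_{-i})>0$.*

*Proof.* Let $Y$ be uniform on $S$. For $J\subseteq[n]\setminus\{i\}$, define
$$\mathcal L_i(J,\mathbf y)=\{j:\Pr[Y_i=j\mid Y_J=\mathbf y_J]\ge m^{\gamma-1}\},$$
which is taken to be empty if the conditioning event is impossible. The union $\mathcal L_i(\mathbf y)=\bigcup_J\mathcal L_i(J,\mathbf y)$ depends only on $\mathbf y_{-i}$ and has at most $2^nm^{1-\gamma}$ elements. Set
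$$b_i(\mathbf y)=\min\Big(\{R\}\cup\{d(\mathbf y,\mathbf z):z_i=y_i,\ z_i\notin\mathcal L_i(\mathbf z)\}\Big).$$
For fixed $y_i$ this is a truncated distance to a fixed set, so it is $R$-regular. It vanishes unless $y_i\in\mathcal L_i(\mathbf y)$, which proves (ii).

Fix $\mathbf y\in S$. In any order of the players, the probabilities $\Pr[Y_i=y_i\mid Y_{J_i}=\mathbf y_{J_i}]$ have product $1/|S|\ge m^{-k}$. So at most $k/(1-\gamma)$ players satisfy $y_i\notin\mathcal L_i(J_i,\mathbf y)$.

If $b_i(\mathbf y)<R$, let $\mathbf z$ attain the minimum. Player $i$ is among those just counted whenever $\mathbf y_{J_i}=\mathbf z_{J_i}$. Averaging over the order and using (1) gives
$$\frac k{1-\gamma}\ge\frac4{(R+1)^2}\sum_i\big(R-b_i(\mathbf y)\big),$$
which is (i). ∎

## C Proof of Proposition 2: Adaptive Queries

If $\Gamma(k)\le0$, the zero functions suffice. Assume $\Gamma(k)>0$, which implies $k\le n$. Throughout this appendix, $o(1)$ refers to $n\to\infty$ with $R$ fixed, uniformly in $m$, $k$ and the query sequence. Put
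$$q=\lfloor m^k\rfloor,\qquad D=\lceil\sqrt n\rceil,\qquad M=2\big(1+\log_2(q+1)\big)\le2(2+n\log_2m).$$
We may assume $n\ge3$ and $D\ge R$.

Fix $\mathbf x^1,\dots,\mathbf x^q$. For $t\le q$, let $S_t$ be the set of profiles within distance $4D$ of one of the first $t$ queries. Then $|S_t|\le q(nm)^{4D}\le m^{k'}$, where
$$k'=k+4D(1+\log_2n)=k+o(n).$$

Appendix B provides a hard game for each $S_t$. We will assign to each profile a time $t$ whose game it uses. This time must be late enough that the profile lies in $S_t$, and no later than any nearby query. Nearby profiles must also use few different times.

### C.1 Checkpoints

Let $t_\rho(\mathbf y)$ be the least $t$ with $d(\mathbf y,\mathbf x^t)\le\rho$, or $q+1$ if there is none. The *checkpoint* $\tau(\mathbf y)$ is the integer in $[t_{3D}(\mathbf y),t_D(\mathbf y)]$ that is divisible by the largest power of two. If that power is $2^v$, the checkpoint is the only multiple of $2^v$ in the interval, because one of any two consecutive multiples is divisible by $2^{v+1}$. In particular, the checkpoint is well defined.

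For $t\in[q+1]$, define
$$\psi_t(\mathbf y)=\left(1-\frac{d(\mathbf y,\tau^{-1}(t))}D\right)_+,$$
with $\psi_t=0$ if $\tau^{-1}(t)$ is empty. Each $\psi_t$ is $1/D$-Lipschitz, and $\psi_{\tau(\mathbf y)}(\mathbf y)=1$.

**Lemma 6.**

*(i) If $t\le q$ and $\psi_t(\mathbf y)>0$, then $\mathbf y\in S_t$.*

*(ii) The numbers $\psi_t(\mathbf x^s)$ are determined by $\mathbf x^1,\dots,\mathbf x^s$, and they vanish for $t>s$.*

*(iii) On any ball of radius $D$, the map $\tau$ takes at most $M$ values.*

*Proof.* (i) Some $\mathbf z$ within distance $D$ of $\mathbf y$ has $\tau(\mathbf z)=t$. Then $t_{3D}(\mathbf z)\le t$, so $\mathbf y$ is within $4D$ of one of the first $t$ queries.

(ii) If $d(\mathbf z,\mathbf x^s)\le D$, then $t_{3D}(\mathbf z)\le t_D(\mathbf z)\le s$. Both times, and hence $\tau(\mathbf z)\le s$, are determined by the first $s$ queries. Only these profiles $\mathbf z$ affect $\psi_t(\mathbf x^s)$.

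(iii) Let $\mathbf y$ be the centre of the ball and let $s=t_{2D}(\mathbf y)$. For every $\mathbf z$ in the ball, the triangle inequality gives $t_{3D}(\mathbf z)\le s\le t_D(\mathbf z)$. For some integer $0\le v\le\log_2(q+1)$, the checkpoint $\tau(\mathbf z)$ is the only multiple of $2^v$ in this interval. It therefore equals $2^v\lfloor s/2^v\rfloor$ or $2^v\lceil s/2^v\rceil$. ∎

We combine the games by averaging when $m$ is moderate, and by taking the largest penalty when $m$ is very large. In both cases we fix in advance a choice of the functions of Appendix B for every nonempty set of at most $m^{k'}$ profiles. The functions for $S_t$ then depend only on the first $t$ queries.

### C.2 The Case $\log_2m\le n^2$

Let $\nu=\lceil\log_2(2M)\rceil=O(\log n)$, and define a probability vector $\pi(\mathbf y)$ by
$$\pi_t(\mathbf y)=\frac{\psi_t(\mathbf y)^\nu}{Z(\mathbf y)},\qquad Z(\mathbf y)=\sum_t\psi_t(\mathbf y)^\nu\ge1.$$

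**Claim.** *If $d(\mathbf y,\mathbf z)\le1$, then $\|\pi(\mathbf y)-\pi(\mathbf z)\|_1\le\eta$, where $\eta=12\nu/D=o(1)$.*

*Proof.* For $x\in[0,1]$ we have $x^{\nu-1}\le2x^\nu+2^{1-\nu}$, as is seen by considering $x\ge\frac12$ and $x<\frac12$ separately. By Lemma 6(iii), at most $M$ of the numbers $\psi_t(\mathbf y)$ are nonzero. Hence
$$\sum_t\psi_t(\mathbf y)^{\nu-1}\le2Z(\mathbf y)+1\le3Z(\mathbf y),$$
and the same holds for $\mathbf z$.

Assume by symmetry that $Z(\mathbf y)\ge Z(\mathbf z)$. The mean value theorem gives
$$\sum_t|\psi_t(\mathbf y)^\nu-\psi_t(\mathbf z)^\nu|\le\frac\nu D\sum_t\big(\psi_t(\mathbf y)^{\nu-1}+\psi_t(\mathbf z)^{\nu-1}\big)\le\frac{6\nu}DZ(\mathbf y).$$
After normalization, the $\ell_1$-distance is at most $2/Z(\mathbf y)$ times this sum. ∎

For $t\le q$, let $f_{i,t}^j$ be the function $f_i$ of Lemma 4 for $S_t$, which does not depend on $j$. Let $f_{i,q+1}^j(\mathbf y)=R\cdot\mathbf 1[y_i=j]$. Define
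$$v_i^j(\mathbf y)=\sum_{t=1}^{q+1}\pi_t(\mathbf y)f_{i,t}^j(\mathbf y),\qquad u_i^j=\frac{v_i^j}{1+\eta R}.$$

*Causality.* By Lemma 6(ii), the weights at $\mathbf x^s$ are determined by the first $s$ queries and are supported on times $t\le s$. The functions for these times are also determined by those queries and do not depend on $j$.

*Regularity.* The function $v_i^j$ takes values in $[0,R]$. By the Claim, a change of action by one player other than $i$ changes it by at most $1+\eta R$. So $u_i^j$ is $R$-regular for $i$.

*Gain.* Applying the Claim to $\mathbf y$ and $(j,\mathbf y_{-i})$ gives
$$v_i^j(j,\mathbf y_{-i})-v_i^j(\mathbf y)\ge\sum_t\pi_t(\mathbf y)\big(f_{i,t}^j(j,\mathbf y_{-i})-f_{i,t}^j(\mathbf y)\big)-\eta R.$$
Average this over $i$ and $j$. If $t\le q$ and $\pi_t(\mathbf y)>0$, then $\mathbf y\in S_t$ by Lemma 6(i), so the bracket averages to at least $\theta\Gamma(k')$. For $t=q+1$ it averages to $\theta R\ge\theta\Gamma(k')$. Dividing by $1+\eta R$ costs at most a further $\eta R^2$. The gain is therefore at least
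$$\theta\Gamma(k')-\eta R-\eta R^2=\theta\Gamma(k)-o(1).$$

### C.3 The Case $\log_2m>n^2$

Let $\gamma=2/n$. For $t\le q$, let $b_{i,t}^j$ be the function $b_i$ of Lemma 5 for $S_t$, which does not depend on $j$. Let $b_{i,q+1}^j(\mathbf y)=R\cdot\mathbf 1[y_i\ne j]$. Define
$$F_i^j(\mathbf y)=\max_{t\in[q+1]}\min\big\{b_{i,t}^j(\mathbf y),\,R\psi_t(\mathbf y)\big\},\qquad u_i^j=R-F_i^j.$$

*Causality.* This follows from Lemma 6(ii), as before.

*Regularity.* Since $D\ge R$, each $R\psi_t$ is $R$-regular. Minima and maxima preserve this property.

*Gain.* We must bound the average over $i$ and $j$ of $F_i^j(\mathbf y)-F_i^j(j,\mathbf y_{-i})$.

For the first term, $\psi_{\tau(\mathbf y)}(\mathbf y)=1$ gives $F_i^j(\mathbf y)\ge b_{i,\tau(\mathbf y)}^j(\mathbf y)$. By Lemmas 5(i) and 6(i), its average is at least
$$\min\{\Gamma(k'/(1-\gamma)),\ \theta R\}\ge\theta\Gamma(k)-o(1).$$

For the second term, note that $b_{i,q+1}^j(j,\mathbf y_{-i})=0$. So $F_i^j(j,\mathbf y_{-i})>0$ requires a time $t\le q$ for which both $\psi_t$ and $b_{i,t}^j$ are positive at $(j,\mathbf y_{-i})$. The first condition means that $t$ is the checkpoint of a profile within distance $D-1$ of $(j,\mathbf y_{-i})$, and hence within distance $D$ of $\mathbf y$. By Lemma 6(iii), at most $M$ times arise in this way over all $j$. By Lemma 5(ii), each of them accounts for at most $2^nm^{1-\gamma}$ actions $j$.

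Write $\ell=\log_2m>n^2$. The average of the second term is thus at most
$$RM\,2^{\,n-2\ell/n}\le2R\,(2+\ell^{3/2})\,2^{-\sqrt\ell}=o(1).$$

In both cases the adversary is causal and $R$-regular, and its gain is at least $\theta\Gamma(k)-o(1)$. This proves Proposition 2. ∎
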